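\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{sketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\Regret}{\mathit{Regret}}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling for Adversarial Online Classification}
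\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the hypothesis classes that Thompson sampling can learn from adversarial examples. The algorithm is not modified: it treats the examples as i.i.d., applies Bayes' rule, and predicts with one posterior sample. Only its prior may be chosen. For every class of Littlestone dimension $d$ on a countable domain, we construct one prior over joint distributions of contexts and labels whose regret is $O(\sqrt{dT\log T})$ for all $T$. Thus Thompson sampling learns every such class that can be learned online, at nearly the minimax rate. The prior must model the contexts. Every prior over the label probabilities alone has regret $\Omega(T)$ against every infinite class that contains the two constant predictors.

We also allow a prior of the second kind to depend on the horizon. Its best regret is then $\min\{T,\sqrt{rT}\}$ up to a factor of $O(\sqrt{\log T})$, where $r$ is the representation dimension of the class. This is still linear for a class of Littlestone dimension at most three.
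\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} is a general rule for making decisions under uncertainty. It draws a model from the posterior and takes the action that is best for that model. The rule has strong guarantees when the model is drawn from the prior \cite{russo}, and also when the data are stochastic and the prior is fictitious \cite{agrawal}. In both cases the likelihood used by the algorithm is correct.

Lewi, Kaplan and Mansour \cite{lewi} showed that the likelihood can be fictitious too. With a uniform prior on the bias of a coin, Thompson sampling predicts any sequence of $T$ bits with regret $O(\sqrt T)$ against the better constant prediction. It needs no learning rate and does not know $T$. Their result suggests that a Bayesian who believes in i.i.d.\ data might be protected against adversaries in general, given a suitable prior. Their benchmark, however, has only two predictors.

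We determine how far this protection extends. In our setting each bit comes with a context, and the benchmark is a class $H$ of functions from contexts to bits that includes the two constants. Some algorithm has sublinear regret exactly when $H$ has finite Littlestone dimension \cite{littlestone,bps}. We ask for which classes this algorithm can be Thompson sampling.

The answer depends on what the prior describes. A \emph{conditional} prior is a prior on the probability of the label at each context. Bayesian logistic regression and Gaussian process classification use priors of this kind. A \emph{joint} prior also describes the distribution of the contexts. One might expect the distinction to be irrelevant, since the contexts are never predicted and do not come from any distribution.

We show that a fixed conditional prior can have sublinear regret if and only if $H$ is \emph{finite}. For example, let $H$ consist of the constants and the indicators of single integers. A simple learner makes at most two mistakes on any sequence consistent with this class, and the minimax regret is $\Theta(\sqrt T)$. Nevertheless, every conditional prior has regret $\Omega(T)$.

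Choosing the prior as a function of $T$ helps only in part. The best regret of a conditional prior is then between $\Omega(\min\{T,\sqrt{rT}\})$ and $O(\sqrt{rT\log T})$. Here $r$ is the representation dimension of $H$, the quantity that governs learning with pure differential privacy \cite{bns}. It can be infinite when the Littlestone dimension is at most three.

Our main result is that joint priors overcome both limitations. For every class of Littlestone dimension $d$ there is a single joint prior with regret $O(\sqrt{dT\log T})$ on every sequence of every length $T$. The following table lists the classes on which Thompson sampling can have regret $o(T)$. Each condition is necessary and sufficient.

\begin{center}
\begin{tabular}{lll}
\toprule
 & One prior for all $T$ & Prior may depend on $T$\\
\midrule
Conditional prior & finite class & finite representation dimension\\
Joint prior & finite Littlestone dimension & finite Littlestone dimension\\
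\bottomrule
\end{tabular}
\end{center}

Hence the phenomenon found in \cite{lewi} extends to all of online binary classification on a countable domain, provided that the unlabeled contexts may change the beliefs about the labels. Our joint prior is an existence result, and we make no claim of computational efficiency. We also do not know whether the factors of $\sqrt{\log T}$ can be removed.

\subsection{Other related work}

Adversarial bit prediction goes back to Cover \cite{cover}. Dewasurendra \cite{dirichlet} proves adversarial bounds for Dirichlet sampling over a finite alphabet without contexts. Another line of work puts the prior on the adversary's whole sequence of losses, and plays the action that is best in hindsight for a sampled completion \cite{gps,terenin}. In particular, Terenin and Negrea \cite{terenin} treat finitely many experts and Lipschitz losses on a cube, with a known horizon. Xu and Zeevi \cite{xu} design a new belief in each round. We keep an i.i.d.\ likelihood and one prior, as in \cite{lewi}, and consider all hypothesis classes.

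Gr\"unwald and Langford \cite{gl} showed that Bayesian classification can be inconsistent under misspecification. Zhu, Ohannessian and Srebro \cite{zhu} study this failure and its repair by priors that depend on the sample size. These works use a specific model, a classifier corrupted by noise at a single rate. Our lower bounds apply to all priors on label probabilities. For the logarithmic loss, Ryabko \cite{ryabko} gives a set of predictors against which every Bayesian mixture of that set has linear regret. Robins and Ritov \cite{robins} found estimation problems in which procedures that ignore an ancillary design distribution fail uniformly. Our separation has a similar flavor.

Several of our tools come from earlier work. Weighting a labeling by the Littlestone dimension of its version space appears in the algorithms of Rakhlin, Shamir and Sridharan \cite{rss}, which build on \cite{bps}. We use a variant of their weights, and show that it can be carried out by one prior. The representation dimension and its boosting are due to Beimel, Nissim and Stemmer \cite{bns}. Li, Wang and Ye \cite{lwy} run an experts algorithm on a boosted representation, and the upper bound in Theorem~\ref{thm:horizon} is the same idea. Feldman and Xiao \cite{fx} used lines over finite fields to separate the two dimensions. Moran, Schefler and Shafer \cite{zoo} showed that pure private learning is equivalent to learning within small divergence from a fixed distribution. The new part of Theorem~\ref{thm:horizon} is that adversarial regret forces such a divergence bound, at the right rate, for every conditional prior.

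\section{Model}

Let $\X$ be a countable set of contexts, and write bits as signs. A \emph{classifier} is a function $g:\X\to\{-1,1\}$. We fix a class $H$ of classifiers, and assume throughout that it contains the two constant functions. Only the lower bounds use this assumption in an essential way.

In round $t$ the learner observes $x_t\in\X$, predicts $\hat y_t$, and then observes $y_t\in\{-1,1\}$. For a sequence $\Gamma=((x_1,y_1),\dots,(x_T,y_T))$, let $L_\Gamma(g)$ be the number of mistakes of a classifier $g$. Let $\Loss_A(\Gamma)$ be the expected number of mistakes of an algorithm $A$. The regret is
\[
\Regret_A(\Gamma)=\Loss_A(\Gamma)-\min_{h\in H}L_\Gamma(h).
\]
The case $|\X|=1$ is the bit prediction game of \cite{lewi}.

\subsection{Dimensions}

The \emph{Littlestone dimension} $\Ldim(H)$ is the largest depth of a complete binary tree, with contexts at its internal nodes and the two labels on the edges leaving each node, in which every path from the root is consistent with some $h\in H$. If a class of finite dimension is split according to the label of one context, then at most one part has the same dimension as the class.

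\begin{fact}[\cite{bps,alon}]\label{fact:minimax}
If $d=\Ldim(H)$, possibly infinite, then the minimax regret over all algorithms on sequences of length $T$ is $\Theta(\min\{T,\sqrt{dT}\})$.
\end{fact}

For a distribution $D$ on $\X$, let $\err_D(g,h)=\Pr_{x\sim D}[g(x)\ne h(x)]$. The \emph{representation dimension} $r(H)$ is the infimum of the numbers $r$ for which some distribution $P$ on classifiers satisfies
\begin{equation}\label{eq:rep}
\Pr_{g\sim P}\left[\err_D(g,h)\le \tfrac14\right]\ge e^{-r}\qquad\text{for every $h\in H$ and every $D$.}
\end{equation}
The two constants give $r(H)\ge\ln2$. The definition in \cite{bns} uses the logarithm of the size of a random list that contains such a $g$ with probability $3/4$. The two definitions agree up to an additive constant: in one direction take $\lceil 2e^r\rceil$ samples from $P$, and in the other take a uniform member of the list.

\subsection{Notations}

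When $\Gamma$ is clear, $L_t(g)$ is the number of mistakes of $g$ in its first $t$ rounds, and $U_t=\{x_1,\dots,x_t\}$. We let $B_t=\min_g L_t(g)$, where the minimum is over \emph{all} classifiers. We write $Bin(n,p)$ for a binomial random variable. The constants in $O(\cdot)$ are absolute.

\section{Thompson sampling for online classification}

A \emph{model} is a pair $(\mu,\theta)$, where $\mu$ is a distribution on $\X$ and $\theta:\X\to[-1,1]$. Under this model the examples are i.i.d., and $(x,y)$ has probability $\mu(x)(1+y\theta(x))/2$. The best prediction at $x$ is $\sigma(x)=\sign\theta(x)$. When $\theta(x)=0$ we allow either value of $\sigma(x)$, and regard the choice as part of the model. Thus $\sigma(x)\theta(x)=|\theta(x)|$ always holds.

A \emph{joint prior} is a distribution on models. A \emph{conditional prior} is a distribution on $\theta$ alone, and it is updated using only the labels. It gives the same predictions as a joint prior under which $\mu$ and $\theta$ are independent. We require every finite sequence to have positive probability, since otherwise the posterior is undefined.

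Algorithm~\ref{alg:ts} is Thompson sampling with prior $\pi$, denoted $TS(\pi)$. We write $R_T(\pi)$ for the supremum of its regret over sequences of length at most $T$.

\begin{algorithm}[ht]
\caption{Thompson sampling for online classification}\label{alg:ts}
\SetKwInOut{Input}{input}
\Input{A prior $\pi$.}
\For{$t=1,2,\dots$}{
Observe $x_t$.\\
Draw a model from the posterior given $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$ and $x_t$.\\
Predict $\hat y_t=\sigma(x_t)$ and observe $y_t$.
}
\end{algorithm}

Two conditional priors serve as building blocks. In the first, the values $\theta(x)$ are independent and uniform on $[-1,1]$. We denote the resulting algorithm by $\B$. It runs a separate copy of the algorithm of \cite{lewi} at each context. We need a two-sided form of their bound, which is proved in Appendix~\ref{app:beta}.

\begin{lemma}\label{lem:beta}
The loss of $\B$ in the first $t$ rounds differs from $B_t$ by at most $2\sqrt{|U_t|t}$. If a context has appeared $j\ge1$ times with mean label $\bar y\neq0$, then $\B$ predicts $-\sign\bar y$ there with probability at most $e^{-j\bar y^2/4}$.
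\end{lemma}

The second is the \emph{noise prior} with weights $P$ and rate $\eta>0$. It draws a classifier $g\sim P$ and sets $\theta=\tanh(\eta/2)\,g$. The posterior of $g$ after $t$ rounds has density proportional to $e^{-\eta L_t(g)}$ with respect to $P$, so this is the exponential weights algorithm. With $W_t=\E_{g\sim P}e^{-\eta L_t(g)}$, Hoeffding's lemma gives the standard bound \cite{cbl}
\begin{equation}\label{eq:hedge}
\Pr[\hat y_t\ne y_t]\le\frac1\eta\ln\frac{W_{t-1}}{W_t}+\frac\eta8 .
\end{equation}

\section{Flattening Lemma}

The worst sequences for bit prediction begin with pairs of opposite bits \cite{lewi}. Such pairs are also useful against an arbitrary conditional prior. Every classifier makes exactly one mistake on the pair $(x,y),(x,-y)$. Thompson sampling makes more if it is unsure of the sign of $\theta(x)$ but believes that $|\theta(x)|$ is large. An algorithm with small regret cannot pay this excess often. The adversary can therefore lead it to a posterior under which every label is almost a fair coin.

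\begin{lemma}[Flattening Lemma]\label{lem:flat}
Let $\pi$ be a conditional prior, let $T\ge4$, and let $R=R_T(\pi)$. There is a sequence $\Gamma_0$ of length at most $T/2$ such that the posterior $\nu$ given $\Gamma_0$ satisfies
\[
\E_\nu|\theta(x)|\le\frac{16R}{T}\quad\text{for all }x\in\X,
\qquad\text{and}\qquad
R_n(\nu)\le R_{n+|\Gamma_0|}(\pi)+R\quad\text{for all }n.
\]
\end{lemma}

\begin{proof}
Put $\eps=16R/T$. The \emph{excess} of a block of rounds is the expected number of mistakes in it minus half its length. We build $\Gamma_0$ block by block. Suppose that under the current posterior some $x$ has $u=\E|\theta(x)|>\eps$. Let $a=\E\sigma(x)$ and $m=\E\theta(x)$, and note that $|m|\le u\le1$.

If $|a|\ge1/2$, append the single example $(x,-\sign a)$. Its excess is $|a|/2\ge1/4$.

If $|a|<1/2$, choose $y$ with $ym\le0$ and append the pair $(x,y),(x,-y)$. After the first example, the posterior mean of $\sigma(x)$ is $a'=(a+yu)/(1+ym)$. The excess of the pair is
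\[
\frac{1-ya}{2}+\frac{1+ya'}{2}-1=\frac{u-am}{2(1+ym)}\ge\frac u4 .
\]

In both cases the excess per round is more than $\eps/8$. The better constant errs in at most half of the rounds, so the total excess is at most the regret. If the length ever exceeded $T/2$, then at the first such time it would be at most $T$, and the regret would exceed $\eps T/16=R$. Hence the construction stops by length $T/2$, which proves the first claim.

Let $Z\le R$ be the total excess of $\Gamma_0$, and let $k\le4Z$ be its number of single examples. Every $h$ has $L_{\Gamma_0}(h)\le|\Gamma_0|/2+k/2$. Therefore
\[
\Loss_{TS(\pi)}(\Gamma_0)-L_{\Gamma_0}(h)\ge Z-k/2\ge-R .
\]
Running $TS(\nu)$ is the same as running $TS(\pi)$ after $\Gamma_0$, so the second claim follows.
\end{proof}

\section{Regret characterization for conditional priors}

We apply the Flattening Lemma twice, first to a prior that must work for all horizons, and then to a prior chosen for one horizon.

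\subsection{One prior for all horizons}

\begin{theorem}\label{thm:fixed}
If $H$ is finite, then some conditional prior $\pi$ has $R_T(\pi)\le2\sqrt{2^{|H|}T}$ for all $T$. If $H$ is infinite, then for every conditional prior $\pi$ there is a $c>0$ such that $R_T(\pi)\ge cT$ for all $T$.
\end{theorem}

\begin{sketch}
A finite class splits $\X$ into finitely many cells, and we run $\B$ on the cells.

An infinite class contains, up to a flip of the labels, hypotheses $h_i$ and contexts $z_i$ with $h_i(z_i)=1$ and $h_i(z_j)=-1$ for all $j>i$. To compete with $h_i$, the learner must be prepared to treat $z_i$ as an exception. Along a subsequence, $\theta(z_j)$ and $\sigma(z_j)$ have weak limits $M$ and $S$. They describe the mean label and the mean prediction at a fresh context. The adversary can draw a model from the learner's own beliefs and use it to label fresh contexts. Sublinear regret against the constants then forces $S=\sign M$ whenever $M\ne0$. So a model that prefers one label on average has almost no exceptions. We show that the remaining models cannot help to learn $h_i$. The full proof is in Appendix~\ref{app:fixed}.
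\end{sketch}

\subsection{A known horizon}

\begin{theorem}\label{thm:horizon}
Let $r=r(H)$, possibly infinite. For every $T\ge2$,
\[
\frac1{500}\min\{T,\sqrt{rT}\}\ \le\ \inf_{\pi\text{ conditional}}R_T(\pi)\ \le\ O\big(\sqrt{rT\ln T}\big).
\]
\end{theorem}

The upper bound is proved in Appendix~\ref{app:horizon}. For the lower bound, the adversary draws the labels from the learner's own flattened beliefs and adds a small bias toward a hypothesis $h$. The bias is large enough that the learner must find $h$, and small enough that the distribution of its posterior sample changes little.

\begin{proof}[Proof of the lower bound]
Fix $\pi$ and let $R=R_T(\pi)$. Uniformly random labels at one context, together with Khintchine's inequality, give $R\ge\frac12\E|\sum_{t\le T} y_t|\ge\sqrt{T/8}$. We may assume that $\gamma=288R/T$ is less than $1$, and then $T\ge4$. Let $\nu$ be the posterior from Lemma~\ref{lem:flat} and let $n=\lceil T/2\rceil$, so that $R_n(\nu)\le2R$. Let $P$ be the law of the classifier $\sigma$ under $\nu$. We show that $P$ satisfies \eqref{eq:rep} with exponent $O(R^2/T)$.

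Fix $h\in H$ and $D$. Draw $\theta^*\sim\nu$, and independently draw $x_1,\dots,x_n$ i.i.d.\ from $D$. Given these, draw independent labels $y_t$ with means $\tilde\theta(x_t)$, where
\[
\tilde\theta(x)=\theta^*(x)+\gamma h(x)\big(1-|\theta^*(x)|\big)\in[-1,1].
\]
Run $TS(\nu)$, and let $\sigma_t$ be the classifier that it samples in round $t$. The prior is conditional, so $\sigma_t$ is independent of $x_t$. Since $h\tilde\theta\ge\gamma-2|\theta^*|$, the expected regret against $h$ in round $t$ is
\[
\E\big[h(x_t)\tilde\theta(x_t)\,\I\{\sigma_t(x_t)\ne h(x_t)\}\big]\ge\gamma\E\err_D(\sigma_t,h)-\frac{32R}{T}.
\]
These $n$ terms sum to at most $2R$. Hence some $t$ has $\E\err_D(\sigma_t,h)\le36R/(\gamma T)=1/8$. Let $Q$ be the law of this $\sigma_t$, and let $G=\{g:\err_D(g,h)\le1/4\}$. By Markov's inequality, $Q(G)\ge1/2$.

Now consider the same experiment with $\gamma$ replaced by $0$. The labels then follow the prior $\nu$ exactly, so $\sigma_t$ has law $P$. Given $\theta^*$ and $x_t=x$, the divergence between the two laws of $y_t$ is at most their $\chi^2$ divergence,
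\[
\frac{(\tilde\theta(x)-\theta^*(x))^2}{1-\theta^*(x)^2}\le\gamma^2 .
\]
(If $|\theta^*(x)|=1$, the two laws coincide.) The chain rule and data processing give $\KL(Q\|P)\le T\gamma^2$. On the other hand, $\KL(Q\|P)\ge Q(G)\ln(1/P(G))-\ln2$. Using $R^2/T\ge1/8$, we obtain
\[
\ln\frac1{P(G)}\le2T\gamma^2+\ln4\le(2\cdot288^2+12)\frac{R^2}{T}\le500^2\,\frac{R^2}{T}.
\]
Since $P$ does not depend on $h$ or $D$, this gives $r\le500^2R^2/T$.
\end{proof}

For a prime $p$, let $H_p$ consist of the two constants on $\mathbb F_p^2$ and the classifiers that equal $1$ exactly on one non-vertical line. Let $H_\infty$ be defined in the same way on the disjoint union of all these planes. The following corollary is proved in Appendix~\ref{app:horizon}.

\begin{corollary}\label{cor:lines}
The classes $H_p$ and $H_\infty$ have Littlestone dimension at most $3$, and hence minimax regret $\Theta(\sqrt T)$. For $T\ge\ln p$, the best conditional prior for $H_p$ has regret $\Theta(\sqrt{T\ln p})$. For $H_\infty$, every conditional prior has $R_T(\pi)\ge T/500$ for every $T$.
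\end{corollary}

\section{Regret characterization for joint priors}

A conditional prior learns nothing from seeing a context. Under a joint prior, the contexts can tell the learner which labelings to consider and how much noise to expect. This is enough to learn every class that can be learned at all.

\begin{theorem}\label{thm:joint}
Let $d=\Ldim(H)<\infty$. There is a joint prior $\Pi$ such that
\[
R_T(\Pi)=O\big(\sqrt{dT\ln T}\big)\qquad\text{for all }T\ge2 .
\]
\end{theorem}

Together with Fact~\ref{fact:minimax}, this gives the following.

\begin{corollary}
Some online algorithm has regret $o(T)$ against $H$ if and only if Thompson sampling with some fixed joint prior does.
\end{corollary}

The proof has two parts. We first analyze a reference algorithm that chooses a new conditional prior in each round, as a function of the contexts seen so far. We then construct one joint prior whose posterior makes nearly the same choices.

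\subsection{A reference algorithm}

For a finite set $U\subseteq\X$ and a labeling $g\in\{-1,1\}^U$, let $H_g$ be the set of hypotheses that agree with $g$. For $n\ge1$ define
\[
w_{U,n}(g)=n^{\Ldim(H_g)-d}+2^{-|U|},\qquad \eta_n=\sqrt{\frac{d\ln(6n)}{n}},
\]
where the first term of $w_{U,n}(g)$ is $0$ if $H_g$ is empty. Let $\pi_{U,n}$ be the noise prior on $U$ with rate $\eta_n$ and weights proportional to $w_{U,n}$. The weights do not depend on the order in which $U$ was revealed. This matters because a posterior under an i.i.d.\ model cannot depend on the order of the past examples.

In round $n$, the reference algorithm $\A$ observes $x_n$ and proceeds as follows.
\begin{itemize}
\item If $n\le2^{|U_n|}$, it predicts with a sample from the posterior of $\pi_{U_n,n}$ given all past examples. We call this a \emph{weighted round}.
\item If $n>2^{|U_n|}$, it predicts as $\B$ does given all past examples. We call this a \emph{Beta round}.
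\end{itemize}

The Beta rounds ensure that each set $U$ needs only finitely many priors, which makes the simulation below possible. The term $2^{-|U|}$ in the weights makes the switch to Beta rounds cheap.

\begin{lemma}\label{lem:ref}
The regret of $\A$ on any sequence of length $T$ is $O(\sqrt{dT\ln(6T)})$.
\end{lemma}

\begin{proof}
Let $x\notin U$, and let $g^+$ and $g^-$ be the two extensions of $g$ to $U\cup\{x\}$. At most one of $H_{g^+}$ and $H_{g^-}$ has the dimension of a nonempty $H_g$. Hence
\begin{equation}\label{eq:split}
w_{U\cup\{x\},n}(g^+)+w_{U\cup\{x\},n}(g^-)\le(1+1/n)\,w_{U,n}(g).
\end{equation}
The empty labeling has weight $2$. So for $|U|\le n$ the total weight is at most $2e<6$. Define $\Phi_0=0$ and
\[
\Phi_n=-\frac1{\eta_n}\ln\sum_{g\in\{-1,1\}^{U_n}}\frac{w_{U_n,n}(g)}6\,e^{-\eta_nL_n(g)}.
\]
Let $\Phi_n'$ be the same expression with $L_{n-1}$ in place of $L_n$. The bound on the total weight gives $\Phi_n\ge B_n$. Keeping one term of the sum gives
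\begin{equation}\label{eq:phi}
\Phi_n\le\min_{h\in H}L_n(h)+\sqrt{dn\ln(6n)}
\qquad\text{and}\qquad
\Phi_n\le B_n+\frac{\ln(6\cdot2^{|U_n|})}{\eta_n}.
\end{equation}

\textbf{Weighted rounds.} Both $w_{U,n}$ and $\eta_n$ are nonincreasing in $n$. For $n\ge2$, Eq.~\eqref{eq:split} and then H\"older's inequality, applied to weights of total mass at most one, give
\[
e^{-\eta_n\Phi'_n}\le\Big(1+\frac1n\Big)\sum_{g\in\{-1,1\}^{U_{n-1}}}\frac{w_{U_{n-1},n-1}(g)}6\,e^{-\eta_nL_{n-1}(g)}\le\Big(1+\frac1n\Big)e^{-\eta_n\Phi_{n-1}} .
\]
Thus $\Phi_n'\ge\Phi_{n-1}-1/(n\eta_n)$. This also holds for $n=1$, since $\Phi_1'\ge0$. By Eq.~\eqref{eq:hedge}, the loss in a weighted round $n$ is at most
\[
\Phi_n-\Phi_n'+\frac{\eta_n}8\le\Phi_n-\Phi_{n-1}+\frac1{n\eta_n}+\frac{\eta_n}8 .
\]
The last two terms sum to $O(\sqrt{dT\ln(6T)})$ over $n\le T$.

\textbf{Beta rounds.} Let $a+1,\dots,b$ be a maximal run of Beta rounds. Round $1$ is weighted, so $a\ge1$ and round $a$ is weighted. Then $a\le2^{|U_a|}\le2^{|U_{a+1}|}<a+1$, and hence $a=2^{|U_a|}$. Also $|U_b|<\log_2b$. Apply Lemma~\ref{lem:beta} at times $a$ and $b$, and the second bound in Eq.~\eqref{eq:phi} at time $a$. The loss in the run is at most
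\[
B_b-B_a+4\sqrt{b\log_2b}\le\Phi_b-\Phi_a+6\sqrt{b\ln(6b)} .
\]
The values of $a$ for different runs are distinct powers of two, and each $b$ except the last is at most the next $a$. So the sum of $\sqrt b$ over all runs is $O(\sqrt T)$.

Adding the bounds for both kinds of rounds, the total loss is at most $\Phi_T+O(\sqrt{dT\ln(6T)})$. The first bound in Eq.~\eqref{eq:phi} completes the proof.
\end{proof}

\subsection{Simulation by one prior}\label{sec:sim}

The posterior has to recover $U_n$ and $n$ from the contexts. To recover the set, we let $\mu$ have finite support and strongly prefer small supports. To recover the time, we let the contexts in that set be very rare. Each of their occurrences then moves the posterior to a model in which they are somewhat less rare. The weights have different orders of magnitude, in the spirit of lexicographic probabilities \cite{blume}.

Fix a context $x_0$, which will receive the remaining mass of $\mu$. Assume that $|\X|\ge2$, since otherwise $\B$ proves the theorem. For a nonempty finite set $V\subseteq\X\setminus\{x_0\}$ and $\eps\in(0,1)$, put $K=2^{|V|}+1$. The distribution $\Pi_{V,\eps}$ draws a model as follows.
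\begin{enumerate}
\item Draw $k\in\{1,\dots,K\}$ with probability proportional to $\eps^{k^2}$.
\item If $k<K$, set $\rho=\eps^{2(K-k)}$ and draw $\theta$ on $V$ from $\pi_{V,k}$. If $k=K$, draw $\rho\in[0,1]$ and the values $\theta(x)\in[-1,1]$, $x\in V$, independently and uniformly.
\item Set $\mu(x_0)=1-\rho$ and $\mu(x)=\rho/|V|$ for $x\in V$. Draw $\theta(x_0)\in[-1,1]$ independently and uniformly, and set $\theta=0$ outside $V\cup\{x_0\}$.
\end{enumerate}

After $n$ contexts from $V$, the posterior weight of component $k$ has order
\begin{equation}\label{eq:clock}
\eps^{k^2+2n(K-k)}=\eps^{(k-n)^2}\cdot\eps^{2nK-n^2}.
\end{equation}
The second factor does not depend on $k$, so for small $\eps$ the posterior selects $k=\min\{n,K\}$. The adversary can disturb this count by playing $x_0$ many times, or by accumulating evidence in the labels. The next lemma, proved in Appendix~\ref{app:sim}, shows that this costs little.

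\begin{lemma}\label{lem:sim}
There are $\eps_V\in(0,1)$ and a mixture $\Pi$ of the distributions $\Pi_{V,\eps_V}$, with positive weights, for which the following holds. Let $\Gamma$ have length $T$, and let $\Gamma'$ be obtained by deleting its rounds with context $x_0$. The loss of $TS(\Pi)$ on $\Gamma$, counted over the rounds of $\Gamma'$, is at most $\Loss_\A(\Gamma')+O(\sqrt T)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Take $\Pi$ from Lemma~\ref{lem:sim}. The components $k=K$ give every finite sequence positive probability. Under $\Pi$, the value $\theta(x_0)$ is uniform and independent of the rest of the model. So $TS(\Pi)$ predicts as $\B$ does at $x_0$. By Lemma~\ref{lem:beta}, its loss in those rounds exceeds that of any hypothesis by at most $2\sqrt T$. Lemmas~\ref{lem:ref} and~\ref{lem:sim} bound the regret in the other rounds.
\end{proof}

\appendix

\section{Bounds for the uniform prior (Lemma~\ref{lem:beta})}\label{app:beta}

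Consider one context. Let $G_a$ and $G'_b$ be independent sums of $a$ and $b$ standard exponential variables, and let $\psi(a,b)=\E\min\{G_a,G_b'\}$. We have $\psi(1,1)=1/2$. Since $|a-b|\le\E|G_a-G'_b|\le|a-b|+\sqrt{a+b}$,
\[
\min\{a,b\}-\tfrac12\sqrt{a+b}\le\psi(a,b)\le\min\{a,b\}.
\]

Suppose that before the $i$-th occurrence of the context we saw $a-1$ positive and $b-1$ negative labels, so $a+b=i+1$. The posterior of $(1+\theta)/2$ is the law of $G_a/(G_a+G_b')$. If the next label is positive, the probability of a mistake is $\Pr[G_a\le G_b']=\Pr[Bin(i,1/2)\ge a]$. A standard exponential variable $\xi$ satisfies $\E\min\{\xi,z\}=\Pr[\xi\le z]$ for $z\ge0$. Therefore
\[
\psi(a+1,b)-\psi(a,b)=\Pr[G_{a+1}\le G_b']=\Pr[Bin(i+1,1/2)\ge a+1].
\]
The probability of a mistake exceeds this increment by $2^{-(i+1)}\binom ia\in[0,1/(2\sqrt i)]$. A negative label is symmetric.

After $j\ge1$ labels, of which $j_+$ are positive and $j_-$ are negative, the loss thus exceeds $\psi(j_++1,j_-+1)-1/2$ by a number in $[0,\sqrt j]$. So it is within $2\sqrt j$ of $\min\{j_+,j_-\}$. Summing over the contexts and using the Cauchy--Schwarz inequality proves the first claim.

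For the second claim assume that $\bar y>0$. By Hoeffding's inequality, the probability of predicting $-1$ is
\[
\Pr[Bin(j+1,1/2)\ge j_++1]\le\exp\Big(-\frac{j^2\bar y^2}{2(j+1)}\Big)\le e^{-j\bar y^2/4}.
\]
\qed

\section{Proof for a fixed conditional prior (Theorem~\ref{thm:fixed})}\label{app:fixed}

Call two contexts $x,x'$ equivalent if $h(x)=h(x')$ for every $h\in H$. If $H$ is finite, there are at most $2^{|H|}$ equivalence classes. Let $\theta$ be constant on each of them, with independent uniform values. Lemma~\ref{lem:beta}, applied to the equivalence classes, gives the upper bound.

Now let $H$ be infinite. Since $R_T(\pi)\ge1/2$ for all $T\geq 1$, it suffices to rule out $\liminf_T R_T(\pi)/T=0$. Assume that this holds, and apply Lemma~\ref{lem:flat} at a horizon $T\ge4$ with $16R_T(\pi)/T\le1/2$. We obtain a conditional prior $\nu$ with
\begin{equation}\label{eq:assume}
\E_\nu|\theta(x)|\le\tfrac12\quad\text{for all }x,\qquad\qquad\liminf_{n\to\infty} R_n(\nu)/n=0 .
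\end{equation}
Expectations over models below are with respect to $\nu$.

\textbf{A triangular subclass.} There is an infinite set $X_1$ of pairwise inequivalent contexts. Given an infinite $X_i\subseteq X_1$, choose $h_i\in H$ that is not constant on $X_i$. Let $X_{i+1}$ be an infinite level set of $h_i$ in $X_i$, and choose $z_i\in X_i\setminus X_{i+1}$. We pass to a subsequence on which $h_i(z_i)$ is constant. After negating the labels, the hypotheses and the models if necessary, we have
\[
h_i(z_i)=1\qquad\text{and}\qquad h_i(z_j)=-1\quad\text{for all }j>i .
\]

\textbf{A limiting context.} The following device is a simple case of the subsequence principle \cite{aldous}. Write $\theta_i=\theta(z_i)$ and $\sigma_i=\sigma(z_i)$. These are bounded sequences in $L^2(\nu)$. Along a further subsequence they converge weakly to random variables $M$ and $S$ with values in $[-1,1]$. We have $\E|M|=\lim_i\E[\theta_i\sign M]\le1/2$, so $\nu(|M|<1)>0$.

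Introduce a formal context $*$ with $\theta(*)=M$, $\sigma(*)=S$ and $h_i(*)=-1$. For a fixed $i$ and a sequence of length $n$ with contexts in $\{z_i,*\}$, define the loss in round $t$ by the usual formula,
\begin{equation}\label{eq:formal}
\frac12\left(1-y_t\frac{\E[\sigma(x_t)\Lambda_{t-1}]}{\E\Lambda_{t-1}}\right),\qquad\text{where}\quad\Lambda_t=\prod_{s\le t}\big(1+y_s\theta(x_s)\big).
\end{equation}
We claim that if the denominators are positive, then the regret of this sequence against $h_i$ and the constants is at most $R_n(\nu)$.

To see this, replace the occurrences of $*$ one at a time by contexts $z_j$ with $j>i$. In each expectation in Eq.~\eqref{eq:formal}, a replacement changes at most one factor, from $S$ to $\sigma_j$ or from $1\pm M$ to $1\pm\theta_j$. The other factors are bounded. By weak convergence, all of these finitely many expectations change arbitrarily little when $j$ is large. The losses of $h_i$ and of the constants do not change. This proves the claim.

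The denominators are always positive for sequences that use only $*$, because $\nu(|M|<1)>0$. We now reach a contradiction in four steps.

\textbf{Step 1: $S=\sign M$ almost surely on $\{M\ne0\}$.} Draw a model from $\nu$, draw i.i.d.\ labels with mean $M$, and present them at $*$. The ratio in Eq.~\eqref{eq:formal} is $\E[S\mid y_{<t}]$. Hence the expected loss in round $t$ is
\[
\tfrac12\Big(1-\E\big[\E[M\mid y_{<t}]\,\E[S\mid y_{<t}]\big]\Big)=\tfrac12\Big(1-\E\big[S\,\E[M\mid y_{<t}]\big]\Big).
\]
The estimate $\E[M\mid y_{<t}]$ converges to $M$ in $L^2$, since its mean squared error is at most that of the sample mean. So the loss tends to $(1-\E[SM])/2$. The expected loss of the better constant in $n$ rounds is at most $n(1-\E|M|)/2$. Therefore
\[
\liminf_n R_n(\nu)/n\ge\tfrac12\E\big[|M|-SM\big].
\]
The integrand is nonnegative, so Eq.~\eqref{eq:assume} gives $SM=|M|$ almost surely. In particular,
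\begin{equation}\label{eq:noexc}
\nu(M<0,\ \sigma_i=1)=\tfrac12\E\big[(1+\sigma_i)\,\I\{M<0\}\big]\longrightarrow0\qquad\text{as }i\to\infty .
\end{equation}

\textbf{Step 2: $\nu(-1<M<0)=0$.} Otherwise the event $C=\{-1+\alpha\le M\le-\alpha\}$ has positive probability for some $\alpha\in(0,1/2)$. Choose $\lambda\in(0,1)$ with $(4/\alpha)^\lambda<1+\alpha$. Let $k=\lfloor\lambda n\rfloor$, and present $n$ copies of $(*,-1)$ followed by $k$ copies of $(z_i,1)$. The hypothesis $h_i$ makes no mistakes.

After $j<k$ of the positive examples, the likelihood is $\Lambda=(1-M)^n(1+\theta_i)^j$. Take $i$ large, depending on $n$. By Eq.~\eqref{eq:noexc},
\[
\E[\Lambda\,\I\{\sigma_i=1\}]\le2^k+2^{n+k}\,\nu(M<0,\ \sigma_i=1)\le2^{k+1}.
\]
By Jensen's inequality, and since $\E[\theta_i\mid C]\to\E[M\mid C]\ge-1+\alpha$,
\[
\E\Lambda\ge\nu(C)(1+\alpha)^n\big(1+\E[\theta_i\mid C]\big)^j\ge\nu(C)(1+\alpha)^n(\alpha/2)^k .
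\]
The probability of a correct prediction at $z_i$ is thus at most $2(4/\alpha)^k(1+\alpha)^{-n}/\nu(C)$, which tends to $0$. Hence $R_{2n}(\nu)\ge\lfloor\lambda n\rfloor/2$ for all large $n$. Since $R_n(\nu)$ is nondecreasing, this contradicts Eq.~\eqref{eq:assume}.

\textbf{Step 3: $\nu(M=0)>0$, and $S=-1$ almost surely on $\{M=0\}$.} Let $q=\E[(1+S)/2\mid M=0]$ if $\nu(M=0)>0$, and let $q=1$ otherwise. Present $(*,1)$ followed by $n$ copies of $(*,-1)$. After the first example the likelihood has the form $(1+M)(1-M)^j$. By Step 2 it vanishes almost surely on $\{M<0\}$. It equals $1$ on $\{M=0\}$, and by Step 1 we have $S=1$ on $\{M>0\}$. So each later round has loss at least $q$, while the constant $-1$ makes one mistake in total. Eq.~\eqref{eq:assume} forces $q=0$.

\textbf{Step 4: the contradiction.} By Steps 1 and 3, $|S|=1$ almost surely. Hence
\[
\E|\sigma_i-S|=\E[1-S\sigma_i]\longrightarrow0 .
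\]
Fix $n$, and consider any sequence of at most $n$ examples, each equal to $(*,-1)$ or $(z_i,1)$. Its likelihood satisfies $\Lambda\le2^n$. Since $\E[\theta_i\mid M=0]\to0$, Jensen's inequality gives $\E\Lambda\ge2^{-n}\nu(M=0)$ for large $i$. After any such sequence, the posterior means of $\sigma_i$ and $S$ therefore differ by at most
\[
4^n\E|\sigma_i-S|\,/\,\nu(M=0),
\]
which is at most $1$ for large $i$. So the losses on the two possible next examples sum to at least $1/2$. Choosing the worse one in each round gives loss at least $n/4$, while $h_i$ makes no mistakes. Thus $R_n(\nu)\ge n/4$ for all $n$, contrary to Eq.~\eqref{eq:assume}. \qed

\section{Proofs for a known horizon (Theorem~\ref{thm:horizon} and Corollary~\ref{cor:lines})}\label{app:horizon}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:horizon}]
Assume that $r<\infty$, and let $P$ satisfy \eqref{eq:rep} with exponent $2r$. Put $k=\lceil7\ln T\rceil$. Let $P'$ be the law of the majority vote of independent classifiers $g_1,\dots,g_k\sim P$, with ties broken toward $1$.

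Fix $h\in H$ and contexts $x_1,\dots,x_T$. We use the boosting argument of \cite{fs,bns}. Give round $t$ the weight
\[
v_i(t)=3^{-\frac12h(x_t)\sum_{j<i}g_j(x_t)},
\]
and let $D_i$ choose $x_t$ with probability proportional to $v_i(t)$. Given $g_1,\dots,g_{i-1}$, we have $\err_{D_i}(g_i,h)\le1/4$ with probability at least $e^{-2r}$. In that case the total weight is multiplied by at most $\frac34\cdot3^{-1/2}+\frac14\cdot3^{1/2}=\sqrt3/2$. If this happens for all $i\le k$, the final total weight is at most $T(\sqrt3/2)^k<1$. The majority vote then agrees with $h$ on all $T$ contexts.

So this agreement has probability at least $e^{-2rk}$ under $P'$. By Eq.~\eqref{eq:hedge}, the noise prior with weights $P'$ and rate $\eta=4\sqrt{rk/T}$ has regret at most $2rk/\eta+\eta T/8=\sqrt{rkT}$. The same argument applies to shorter sequences.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lines}]
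Consider a learner that predicts $1$ only on known positive points until it has seen two of them. It then predicts according to the line of the class through these points. If there is no such line, or if it errs again, it switches to the constant $1$. This learner makes at most three mistakes on a consistent sequence, so the Littlestone dimension is at most $3$.

We next recall why $r(H_p)$ is large \cite{fx}. Fix a classifier $g$ on $\mathbb F_p^2$. Write $\bar g$ for its average on the plane and $\bar g_X$ for its average on a set $X$. For a uniformly random non-vertical line $\ell$, the points of $\ell$ in different columns are uniform and pairwise independent. So $\bar g_\ell$ has mean $\bar g$ and variance at most $1/p$.

Let $D_\ell$ put half of its mass uniformly on $\ell$ and half uniformly on its complement $\ell^c$. If $g$ has error at most $1/4$ for $\ell$ under $D_\ell$, then $\bar g_\ell-\bar g_{\ell^c}\ge1$, and hence $\bar g_\ell-\bar g\ge1-1/p\ge1/2$. By Chebyshev's inequality this holds for at most a $4/p$ fraction of the lines. Averaging over $g\sim P$ shows that $r(H_p)\ge\ln(p/4)$. Together with $r(H_p)\ge\ln2$, this gives $r(H_p)\ge\frac13\ln p$, and so $r(H_\infty)=\infty$.

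The lower bounds now follow from Theorem~\ref{thm:horizon}, or from $R_1(\pi)\ge1/2$ when $T=1$. For the upper bound, apply Eq.~\eqref{eq:hedge} to the noise prior with uniform weights on the $p^2+2$ hypotheses of $H_p$ and rate $\sqrt{(\ln p)/T}$.
\end{proof}

\section{Proof of the simulation (Lemma~\ref{lem:sim})}\label{app:sim}

A \emph{history} consists of $t-1$ labeled examples followed by a context $x_t\ne x_0$. For a history, let $n$ be the number of indices $i\le t$ with $x_i\ne x_0$, and let $U$ be the set of these contexts. Thus round $t$ of $\Gamma$ is round $n$ of $\Gamma'$. In this round $\A$ uses $\pi_{U,n}$ if $n\le2^{|U|}$, and uses $\B$ otherwise.

Call the history \emph{dense} if $t\le n^2$. Call it \emph{familiar} if $x_t$ appeared at least $t^{1/4}$ times before round $t$. Two randomized predictions are \emph{$\delta$-close} if their probabilities of predicting $1$ differ by at most $\delta$.

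We first choose $\eps_V$ for each $V$, and then choose the weights of the mixture.

\begin{lemma}\label{lem:level}
For every $V$ there is an $\eps_V$ such that the following holds for $\Pi_{V,\eps_V}$ and every history with $U\subseteq V$.
\begin{enumerate}
\item If the history is dense, $U=V$ and $n\le2^{|V|}$, then the prediction is $1/t$-close to that of $\pi_{V,n}$.
\item If the history is familiar and $n>2^{|V|}$, then the prediction is $1/t$-close to that of $\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each part holds for all sufficiently small $\eps$. Recall that $K=2^{|V|}+1$.

\textbf{1.} Fix such a history. Up to a common normalization, the posterior weight of component $k$ is the expression in Eq.~\eqref{eq:clock} times a factor with a positive finite limit as $\eps\to0$. This includes $k=K$. So the posterior probability of $k=n$ tends to $1$. Given $k=n$, the distribution $\mu$ is fixed, and the posterior of $\theta$ on $V$ is that of $\pi_{V,n}$. There are only finitely many such histories, because $t\le4^{|V|}$ and all contexts lie in $V\cup\{x_0\}$. The claim follows.

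\textbf{2.} Given $k=K$, the prediction is exactly that of $\B$. The other components split into atoms $(k,g)$, with $k<K$ and $g\in\{-1,1\}^V$. On such an atom $\theta=\tau_kg$ on $V$, where $\tau_k=\tanh(\eta_k/2)$. We bound the posterior probability of the atom by its posterior odds against component $K$. These odds are the prior probability $\pi_{V,k}(g)$ times two factors.

The first factor comes from the prior on $k$ and from the contexts. Let $\rho=\eps^{2(K-k)}$. Since $n\ge K$, we have $\Pr[Bin(t,\rho)=n]\le\Pr[Bin(t,\rho)\ge K]\le(t\rho)^K$. Hence this factor is
\begin{align*}
\eps^{k^2-K^2}\frac{\rho^n(1-\rho)^{t-n}}{\int_0^1v^n(1-v)^{t-n}\,dv}
&=\eps^{k^2-K^2}(t+1)\Pr[Bin(t,\rho)=n]\\
&\le\eps^{(K-k)^2}(t+1)^{K+1}\le\eps\,(t+1)^{K+1}.
\end{align*}

The second factor comes from the labels. The labels at $x_0$ cancel. By the same Beta integral, a context $z\in V$ with $j_z$ labels, of which $j_z^+$ are positive, contributes
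\[
(j_z+1)\Pr\left[Bin\Big(j_z,\frac{1+\tau_kg(z)}2\Big)=j_z^+\right]\le t+1 .
\]
Let $j\ge t^{1/4}$ be the number of earlier labels at $x_t$, and let $\bar y$ be their mean. For $z=x_t$, Hoeffding's inequality improves the last bound by a factor of $\exp(-j(\bar y-\tau_kg(x_t))^2/2)$. With $J=K+1+|V|$, we obtain
\begin{equation}\label{eq:atom}
\Pr[(k,g)\mid\text{history}]\le\eps\,(t+1)^J\,\pi_{V,k}(g)\exp\Big(-\frac j2\big(\bar y-\tau_kg(x_t)\big)^2\Big).
\end{equation}

Let $\tau=\min_{k<K}\tau_k>0$. By Eq.~\eqref{eq:atom}, the atoms with $g(x_t)\bar y<\tau/2$ have total posterior probability at most $K(t+1)^Je^{-j\tau^2/8}$. For every other atom, Lemma~\ref{lem:beta} shows that $\B$ also predicts $g(x_t)$, except with probability $e^{-j\tau^2/16}$. So the two predictions are $\delta_t$-close, where
\[
\delta_t=K(t+1)^Je^{-t^{1/4}\tau^2/8}+e^{-t^{1/4}\tau^2/16}.
\]
We have $\delta_t\le1/t$ for all $t\ge t_V$, where $t_V$ depends on $V$ and $d$ but \emph{not on $\eps$}. For $t<t_V$, Eq.~\eqref{eq:atom} bounds the total posterior probability of all atoms by $\eps K(t+1)^J$. This is at most $1/t$ when $\eps$ is small.
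\end{proof}

\textbf{The weights of the mixture.} Enumerate the nonempty finite subsets of $\X\setminus\{x_0\}$ as $V_1,V_2,\dots$, so that each set comes after its proper subsets. For example, order them by their binary encodings. Write $\Pi_j=\Pi_{V_j,\eps_{V_j}}$ and call it level $j$. We let $\Pi$ be proportional to $\sum_jc_j\Pi_j$, where $c_j\in(0,2^{-j}]$ are chosen inductively so that
\begin{equation}\label{eq:levels}
\Pr[\text{level }j\mid\text{history}]\le\frac{2^{-j}}t\qquad\text{for each dense history with $U\subsetneq V_j$ and $n\le2^{|V_j|}$.}
\end{equation}
This is possible because there are finitely many such histories for each $j$. For each of them $U=V_i$ with $i<j$, and the history has some probability $p>0$ under $\Pi_i$. The posterior probability of level $j$ is at most $c_j/(c_ip)$, regardless of the later weights. So any sufficiently small $c_j$ works.

\textbf{Comparing the predictions.} Call a round of $\Gamma'$ \emph{exceptional} if its history is not dense, or if it is a Beta round of $\A$ and its history is not familiar. Consider a round that is not exceptional. Levels with $U\not\subseteq V_j$ have posterior probability zero. The other levels are of three kinds.
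\begin{itemize}
\item Levels with $U\subsetneq V_j$ and $n\le2^{|V_j|}$. By Eq.~\eqref{eq:levels}, their total posterior probability is at most $1/t$.
\item The level $V_j=U$, if $n\le2^{|U|}$. Then $\A$ uses $\pi_{U,n}$. By the first part of Lemma~\ref{lem:level}, the prediction of this level is $1/t$-close to that of $\A$.
\item Levels with $n>2^{|V_j|}$. Then $n>2^{|U|}$, so this is a Beta round and the history is familiar. By the second part of Lemma~\ref{lem:level}, the prediction of such a level is $1/t$-close to that of $\A$.
\end{itemize}
Hence the predictions of $TS(\Pi)$ and $\A$ are $2/t$-close. These rounds contribute $O(\ln(2T))$ to the difference of the losses.

\textbf{Counting the exceptional rounds.} A history that is not dense has $n<\sqrt T$. Since $n$ increases in every round of $\Gamma'$, there are at most $\sqrt T$ such rounds. All Beta rounds have their contexts in the set $U$ of the last Beta round, and this set has fewer than $\log_2T$ elements. Each context occurs in at most $T^{1/4}+1$ rounds whose history is not familiar. So the number of exceptional rounds is at most
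\[
\sqrt T+(T^{1/4}+1)\log_2T=O(\sqrt T).
\]
Each of them adds at most $1$ to the difference of the losses, which proves Lemma~\ref{lem:sim}. \qed

\end{document}
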